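# The Exact Cost of Hierarchical Anomaly Search with Weak Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anomaly among $M$ processes can be located with $O(\log M)$ noisy samples when the processes are aggregated along a binary tree. Existing analyses leave the optimal constant undetermined. We find the minimal risk of single-target search, including its constant term, in the regime where each sample carries little information.

First, suppose that all nodes share a known pair of distributions with log-likelihood ratio bounded by $\eta$, and that the sampling cost is small. On every tree and for every prior, sampling the node whose posterior is closest to $1/2$ is optimal up to a factor $1+O(\eta)$, and the optimal risk has an explicit formula. On the complete binary tree, each level costs $(3/2+2\log 2)/D$ samples as $\eta\to0$, where $D$ is the Kullback–Leibler divergence.

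Second, we consider Gaussian observations on the complete binary tree. Every normal and anomalous node has its own unknown mean, and the two classes are separated by known, arbitrary, level-dependent gaps. We express the weak-signal minimax risk as a single integral and attain it with a random walk. Both lower bounds hold at every signal strength.

## I. Introduction

Traffic monitors, imaging systems and antenna arrays can observe groups of sources at several resolutions. The groups typically form a tree. A decision-maker looking for an anomalous source must choose, after each noisy sample, whether to keep the current resolution, zoom in, or retreat.

Two policies for this task are the Information-Directed Random Walk (IRW) [2] and the Hierarchical Dynamic Search (HDS) of Wolff, Gafni, Revach, Shlezinger and Cohen [1]. HDS allows an unknown anomaly parameter. When all levels are informative, both policies reach the target with $O(\log M)$ samples, with a constant that is not claimed to be optimal. That constant governs the cost of a large search. The authors of [1] also leave open three extensions: arbitrary trees, targets at internal nodes, and a composite model for the normal processes.

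Here we determine the optimal cost when individual samples are weak, which is when search is expensive. All results concern one target and a small sampling cost.

1. **Arbitrary trees (Theorem 1).** Suppose that all nodes share a known pair of distributions. For every tree and prior, with internal targets allowed, we give an explicit lower bound on the Bayes risk. If the log-likelihood ratio is bounded by $\eta$, a myopic rule matches it within a factor $1+O(\eta)$, with a universal implied constant. For Wiener observations this determines the risk up to an additive $O(c^2\log(1/c))$ for each tree and prior, where $c$ is the sampling cost.

2. **The sharp constant (Corollary 1).** On the complete binary tree with a uniform prior, the weak-signal cost of a level is $(3/2+2\log2)/D\approx2.886/D$. In this limit the previous bounds were $2.773/D$, from channel capacity, and $3.119/D$, from [3].

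3. **Composite normal and anomalous hypotheses (Theorem 2).** Consider Gaussian nodes on the complete binary tree, with individual unknown means and any known profile of gaps. We find the weak-signal minimax risk, the levels worth sampling, and the thresholds for zooming.

The main tool is a potential that is a sum of one term per node minus one term per edge. Each node term solves a search problem on a star.

Section II gives the model and earlier work. Section III presents the policies and theorems, Section IV evaluates the formulas, and Section V concludes. The proofs are in the appendices.

## II. System Model and Preliminaries

### A. Problem Formulation

**Hierarchical Sampling:** A finite rooted tree has at least two *candidate* nodes, and every leaf is a candidate. The target is drawn from a prior $\pi$ that is positive on the candidates. A node is anomalous if it is the target or an ancestor of the target. Sampling node $v$ returns an independent observation from $g_v$ if $v$ is anomalous, and from $f_v$ otherwise. We assume that
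$$D_v=\max\{\mathcal D(f_v\|g_v),\ \mathcal D(g_v\|f_v)\}\in(0,\infty),$$
where $\mathcal D$ is the Kullback–Leibler divergence. Logarithms are natural.

**Aim:** A policy $\Gamma$ chooses nodes adaptively, possibly at random. It stops after $\tau$ samples and declares a candidate. Its Bayes risk is
$$\mathcal R(\Gamma)=\mathbb P(\text{error})+c\,\mathbb E\tau, \tag{1}$$
and $\mathcal R^*$ is the infimum over all policies.

**Tree Notation:** The root's status is known, so sampling it gives no information about the target. Sampling any other node tests on which side of its parent edge the target lies. We therefore speak of sampling edges and regard the tree as unrooted.

We delete non-candidates of degree one. At a non-candidate of degree two, the two edges test the same split, so we merge them and keep the larger divergence. Every non-candidate then has degree at least three.

The *branches* at a node $u$ are the components left when $u$ is removed, each with its edge to $u$. For a distribution $\nu$ on the candidates, $\nu^u=(w_0,w_1,\dots,w_{d_u})$ lists $w_0=\nu_u$ and the branch masses. Let $\bar d=\sum_x\pi_xd_x$, and let $d^*$ be the largest degree of a candidate. We use the functions
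$$\phi(p)=\log\frac{1-p}{p}+\frac1p-2,\qquad B(p)=(2p-1)\log\frac{1-p}{p}. \tag{2}$$
Both vanish at $1/2$, and
$$\phi'(p)=-\frac1{p^2(1-p)},\qquad B''(p)=-\frac1{p^2(1-p)^2},\qquad B(p)=p\phi(p)+(1-p)\phi(1-p).$$

### B. Related Literature

Noisy search by a backtracking walk goes back to Feige et al. [4], and IRW and HDS are walks of this kind. The closest work is that of Chiu and Javidi [3]. Their hierarchical posterior matching policy (hiePM) samples the node of a binary tree whose posterior is nearest $1/2$. For binary symmetric noise, they guarantee a rate equal to the mutual information at input probability $1/3$. They suggest that the gap to capacity comes from their analysis [3, Remark 6]. The selection rule in Algorithm 1 is theirs. Our contribution is its weak-signal optimality and its value.

Two particular trees have long histories:

- **The star** gives the scanning problem of Posner and Rumsey [5] and Zigangirov [6], who proposed following the leader. With a fixed posterior stopping threshold, that rule is not optimal for every prior [7]. See [8], [9] for recent developments. These works do not allow aggregated observations.
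- **The path** gives noisy binary search, where posterior bisection and its variants attain channel capacity [10], [11].

We borrow three further ideas. The function $B$ is classical in sequential testing of two Wiener drifts [12]. The node-minus-edge form of our potential imitates the Bethe formula for entropy on a tree [13]. Algorithm 2 discretizes a diffusion on a graph [14].

## III. Optimal Hierarchical Search

In Subsections A and B, every node has the same known pair $(f,g)$. We write $D=D_v$ and $\gamma=c/D$.

### A. Algorithm Design

**Rationale:** Seen from a node $u$, the search is a scanning problem among the branches at $u$. With weak signals, the best action in that problem is to examine the heaviest branch. The most balanced edge lies in a heaviest branch of every node, so it serves all these problems at once.

**Algorithm 1: Balanced Search (BS).** Start with $\nu=\pi$ and repeat:

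1. If every branch at some candidate $x$ has mass at most $\gamma\nu_x$, stop and declare $x$.
2. Otherwise, sample an edge whose lighter side has the largest mass.
3. Update $\nu$ by Bayes' rule.

### B. Performance Analysis

For $w=(w_0,\dots,w_n)$, put $Z(t)=w_0+\sum_{j\ge1}\min(w_j,t)$ and
$$U(w)=\sum_{j\ge1}w_j\left[\phi\Big(\frac{w_j}{Z(w_j)}\Big)+\int_{w_j}^\infty\frac{Z(t)\,dZ(t)}{t\,(Z(t)-t)}\right]+w_0\left[\sum_{j\ge1}\Big(\log\frac{w_j}{w_0}-1\Big)+\int_0^\infty\frac{dZ(t)}{Z(t)-t}\right]. \tag{3}$$
The second term is omitted when $w_0=0$. The integrals are elementary, since $Z$ is piecewise linear and is constant beyond $\max_{j\ge1} w_j$. Define
$$V(\nu)=\sum_uU(\nu^u)-\sum_eB(p_e), \tag{4}$$
where $p_e$ is the mass of either side of edge $e$.

**Theorem 1.** *Consider any tree and prior, with a common known pair $(f,g)$ and $\gamma\le1/3$. Let $K$ be the largest sum of degrees along a path, and let $\kappa=K+d^*\log(1/\gamma)$.*

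*(a) If $\gamma\kappa\le1/11$, then*
$$\mathcal R^*\ge\gamma\left[V(\pi)+\bar d\Big(1+\log\frac{1-10\gamma\kappa}{\gamma}\Big)\right]. \tag{5}$$

*(b) Suppose that $|\log(g/f)|\le\eta<1/3$, and that every branch at each candidate $x$ has prior mass at least $\gamma\pi_x$. Then*
$$\mathcal R(\mathrm{BS})\le\frac{\gamma}{1-3\eta}\left[V(\pi)+\bar d\Big(1+\eta+\log\frac1\gamma\Big)\right]. \tag{6}$$

The condition on the prior in (b) always holds for a uniform prior. It holds for any prior once $\gamma\le\min_x\pi_x$.

*Proof:* The full argument is in Appendices A and B. In outline, sampling edge $e$ moves the posterior along a line segment on which $V-B(p_e)$ is convex. Hence no sample lowers $V$ by more than $D$ on average. For the most balanced edge this difference is nearly affine, so BS lowers $V$ by at least $(1-3\eta)D$. Comparing $V$ with the posterior error at stopping gives both bounds. ∎

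**Corollary 1.** *Take the complete binary tree with a uniform prior on its $M\ge4$ leaves. If $\eta\to0$ and $\gamma\log M\to0$, then*
$$\mathcal R(\mathrm{BS})\sim\mathcal R^*\sim\frac cD\left[\Big(\frac32+2\log2\Big)(\log_2M-1)+1+\log\frac Dc\right]. \tag{7}$$
*Moreover, for any fixed $(f,g)$, policies whose error probability vanishes as $M\to\infty$ satisfy*
$$\liminf_{M\to\infty}\frac{\mathbb E\tau}{\log_2M}\ge\frac{3/2+2\log2}{D}. \tag{8}$$

*Proof:* Here $K\le6\log_2M$, and Step 1 of Appendix C gives $V(\pi)=(3/2+2\log2)(\log_2M-1)$. This proves (7). For (8), let the error probability be at most $\delta\to0$, and apply (5) with $\gamma=\sqrt\delta/\log_2M$. For large $M$ this gives $D\,\mathbb E\tau\ge V(\pi)-\sqrt\delta\log_2M$. ∎

**Corollary 2.** *Suppose that the sampled node emits a unit-variance Wiener process, with drift $\mu$ if anomalous and $0$ otherwise. Let $c$ be the cost per unit time and $D=\mu^2/2$. Under the conditions on $\gamma$ and $\pi$ in both parts of Theorem 1,*
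$$\mathcal R^*=\gamma\big[V(\pi)+\bar d\,(1+\log(1/\gamma))\big]+O(\bar d\kappa\gamma^2),$$
*with a universal implied constant.*

*Proof:* By Lemma 2 and Itô's formula, $V(\nu_t)+Dt$ is a local submartingale. Since $V$ is bounded above, it is a submartingale, and the proof of Lemma 3 gives (5).

For the upper bound, observe a node until its log-likelihood ratio changes by $\pm\eta$, and treat the sign as one sample. By Wald's identity, the divergence of this sample is $D$ times its mean duration under either hypothesis. Thus $\gamma$ is unchanged. Let $\eta\to0$ in (6). ∎

### C. Composite Hypotheses and Level-Dependent Signals

Now take the complete binary tree with $M=2^L\ge4$ leaves, one of which is the target. Leaves are at level $0$. A node $v$ at level $l$ emits $\mathcal N(\theta_v,1)$ samples, where, after a known centering,
$$\theta_v\le-\mu_l/2\ \text{ if $v$ is normal},\qquad\theta_v\ge\mu_l/2\ \text{ if $v$ is anomalous}.$$
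The gaps $\mu_l>0$ are known. The means are unknown and may all differ. Let $\overline{\mathcal R}(\Gamma)$ be the supremum of $\mathbb P(\text{error})+c\,\mathbb E\tau$ over targets and means.

Put $D_l=\mu_l^2/2$, $r_l=D_l/D_0$ and $\gamma=c/D_0$, and define
$$\lambda(s)=\max_{0\le l<L}r_l\,2^ls\,(1-2^ls),\qquad J=\int_{1/M}^{1/2}\frac{ds}{s\,\lambda(s)}. \tag{9}$$

**Algorithm Design:** While the $l$th term of the maximum is positive, its ratio to any lower-level term strictly decreases in $s$. So the maximizing level is nonincreasing in $s$. For $1\le l\le L$, let $s_l$ be the first $s\ge1/M$ at which a level below $l$ attains the maximum. Set $s_0=1-\gamma$.

Then $s_L=1/M$, and $s_l<2^{-l}$ for $l<L$. Level $l$ is the maximizer on $(s_{l+1},s_l)$. We *retain* level $l$ if this interval is nonempty.

Give each node at a retained level $l$ a segment $p\in[2^ls_{l+1},2^ls_l]$, with length measured in $\operatorname{logit}p=\log\frac p{1-p}$. Join the upper end of each segment to the lower ends of the segments of its descendants at the next retained level. Join the lower ends at the highest retained level into a root junction.

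**Algorithm 2: Segment Walk (SW), with offset $\varepsilon>0$.** Start at the root junction.

1. At a junction, choose an incident segment uniformly at random and move distance $\varepsilon$ into it.
2. Inside the segment of a level-$l$ node, sample that node and add $\mu_lY$ to $\operatorname{logit}p$, where $Y$ is the observation. Repeat until an end is reached or crossed.
3. If this is the upper end of a leaf's segment, declare that leaf. Otherwise return to step 1 at the junction reached.

With equal gaps, the intermediate segments are $[1/3,2/3]$. The local thresholds are then $\pm\log2$.

**Theorem 2.** *In this Gaussian model, let $\gamma\le1/4$ and $\kappa=6(J+1)+\log(1/\gamma)$.*

*(a) If $\gamma\kappa\le1/11$, every policy satisfies*
$$\overline{\mathcal R}(\Gamma)\ge\gamma\left[J+1+\log\frac{1-10\gamma\kappa}{\gamma}\right].$$
*The same bound holds for the Bayes risk with a uniform prior and known means $\pm\mu_l/2$.*

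*(b) For every $\delta>0$ there are $\varepsilon,\mu^*>0$, depending only on $\delta$, $M$ and $(r_l)$, such that $\max_l\mu_l\le\mu^*$ implies*
$$\overline{\mathcal R}(\mathrm{SW})\le(1+\delta)\,\gamma\,[J+1+\log(1/\gamma)].$$
*If all gaps are equal, $\varepsilon$ and $\mu^*$ depend only on $\delta$.*

*Proof:* See Appendix C. For (a), we strengthen the unused levels until their terms touch $\lambda$. This can only help the searcher, and it makes the potential at the uniform prior equal to $J$. For (b), we construct a function on the segments that decreases at the required rate under all admissible means. ∎

### D. Discussion

Noiseless average-case search on a general tree is NP-hard, and the most balanced query need not be optimal [15]. Theorem 1 shows that with weak signals this rule becomes asymptotically optimal, and that the optimal cost is a sum of local terms.

The results have three limits. For strong signals the lower bounds remain valid, but we do not claim that they are tight. Theorem 2 is a minimax statement, so SW need not be optimal when the true gaps exceed $\mu_l$. Finally, our converse (Lemma 3) allows node-dependent distributions on general trees, but we match it only in the settings of the two theorems.

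## IV. Numerical Evaluations

The values below are computed from the formulas. No simulation is involved.

**Scenario 1: Binary Tree.** The table lists $D$ times the number of samples per level, for binary symmetric noise with crossover probability tending to $1/2$.

| Quantity | Formula | Value |
|---|---|---|
| Capacity lower bound | $4\log2$ | 2.773 |
| Optimum, by (7) | $3/2+2\log2$ | 2.886 |
| Guarantee for hiePM [3] | $(9/2)\log2$ | 3.119 |

About two thirds of the gap noted in [3] is therefore due to the analysis. The rest is unavoidable for tree queries. The converse also improves on capacity away from the limit. At crossover probability $0.4$, (8) requires $35.59$ samples per level, while capacity requires $34.42$.

**Scenario 2: Dilution.** Using only leaves in (9) gives $J=\phi(1/M)=M-2+\log(M-1)$. Aggregation makes $J$ strictly smaller exactly when
$$r_l\,2^l(M-2^l)>M-1\quad\text{for some }l.$$
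Sums of independent Gaussian processes have $r_l=2^{-l}$, so aggregation does not reduce $J$ for them.

## V. Conclusions

For one target, weak signals and a small sampling cost, the optimal risk of hierarchical search is explicit in two settings. With a common known observation model, it is given by (4) on every tree and is attained by balanced sampling. With composite Gaussian hypotheses on the complete binary tree, its minimax value is given by (9) and is attained by a random walk.

## Appendix A: The Potential and a General Converse

Fix weights $k_1,\dots,k_n>0$ and masses $w_1,\dots,w_n>0$. Assume one of the following:

- $w_0>0$;
- $w_0=0$ is held fixed, and $2k_i<\sum_jk_j$ for every $i$.

Write $W=\sum_{j\ge0}w_j$.

**Lemma 1.** *There is a $C^2$ function $U(w)$, homogeneous of degree one, with the following properties. For $i\ge1$, put $\Delta_i=U-k_iWB(w_i/W)$ and $S_i=w_i^2\partial_i^2\Delta_i$.*

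*(a) $S_i\ge0$.*

*(b) $\partial_i\Delta_i\le0$, with equality if $i$ maximizes $w_j(W-w_j)/k_j$ over $j\ge1$. If all these values are equal and $w_0=0$, then $U=\sum_jk_jw_j\phi(w_j/W)$.*

*(c) $U\le\sum_{j\ge1}k_j\big[w_j\phi(w_j/W)+w_0\log(w_j/w_0)-w_0+w_j\big]\le2W\sum_jk_j$, where the logarithmic term is $0$ if $w_0=0$.*

*(d) If all $k_j=1$, then $U$ is given by (3), and*
$$S_i=\int_{w_i}^\infty\Big(1-\frac{w_i^2}{(Z(t)-t)^2}\Big)\,dZ(t). \tag{10}$$

*Proof:* **Step 1: Clip the masses.** For $\Lambda>0$, let $a(\Lambda)$ minimize
$$w_0\sum_ja_j+\sum_{i<j}a_ia_j-\Lambda\sum_jk_j\log a_j\qquad\text{over }0<a_j\le w_j.$$
Since $w_0>0$ or $n\ge3$, the Hessian in the variables $\log a_j$ is positive definite. The minimizer is thus unique and continuous in $(w,\Lambda)$. With $Z=w_0+\sum_ja_j$, it is characterized by
$$a_j(Z-a_j)\le k_j\Lambda,\quad\text{with equality if }a_j<w_j. \tag{11}$$

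Impose equality on a set $\mathcal C$ of *clipped* indices, and suppose that the unclipped mass $m=w_0+\sum_{j\notin\mathcal C}w_j$ is positive. By the same convexity, these equations have a unique solution, smooth in $(m,\Lambda)$.

Put $x_j=\partial\log a_j/\partial\log\Lambda-1/2$. Differentiating the equations gives
$$(Z-a_j)x_j+\sum_{i\in\mathcal C\setminus\{j\}}a_ix_i=m/2\qquad(j\in\mathcal C).$$
Hence $(Z-2a_j)x_j$ is the same for all $j\in\mathcal C$. Label the largest clipped mass $a_1$. For the other clipped indices, $x_j=\rho_jx_1$ with $\rho_j=(Z-2a_1)/(Z-2a_j)\in(-1,1]$. The equation for index $1$ becomes
$$x_1\Big[m+\sum_{j\in\mathcal C\setminus\{1\}}(1+\rho_j)a_j\Big]=m/2.$$
So $0<x_1\le1/2$, and every $x_j$ lies in $(-1/2,1/2]$. Each clipped mass therefore strictly increases with $\Lambda$, and
$$0\le\Lambda Z_\Lambda\le Z-m,\qquad mZ_m+2\Lambda Z_\Lambda=Z. \tag{12}$$
Here the subscripts denote partial derivatives, and the identity follows from scaling. If $m=0$, all masses scale as $\sqrt\Lambda$.

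Now lower $\Lambda$ from infinity, and add $j$ to $\mathcal C$ when its constraint in (11) first becomes tight. By the monotonicity just proved, this constructs the minimizer. So there are thresholds $\Lambda_j$ such that $a_j<w_j$ exactly when $\Lambda<\Lambda_j$.

Each $\Lambda_j$ is positive. Otherwise (11) would force $Z-w_j\to0$ as $\Lambda\to0$. Then $w_0=0$ and $w_j(Z-w_j)\sim\Lambda\sum_{i\ne j}k_i>k_j\Lambda$, a contradiction.

Away from the thresholds, $\mathcal C$ is locally constant in $(w,\Lambda)$. In particular, the thresholds are continuous in $w$. Set $\Lambda_0=0$.

**Step 2: Define $U$ and find its gradient.** In Steps 2–4, $Z$ is a function of $\Lambda$. Put
$$T_i=k_i\phi\Big(\frac{w_i}{Z(\Lambda_i)}\Big)+\int_{\Lambda_i}^\infty\frac{Z\,dZ}{\Lambda}\quad(i\ge1),\qquad T_0=\sum_{j\ge1}k_j\Big[\log\frac{w_j}{w_0}-1+\int_0^\infty\frac{da_j}{Z-a_j}\Big].$$
Let $U=\sum_iw_iT_i$, omitting index $0$ if $w_0=0$. Each $T_i$ is homogeneous of degree zero.

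Define $Z^{(i)}=Z$ for $\Lambda\ge\Lambda_i$, and $Z^{(i)}=w_i+k_i\Lambda/w_i$ for $\Lambda<\Lambda_i$. This function is continuous. Fix $0<\zeta<\min_{j\ge1}\Lambda_j$. Then $T_i$ differs from $\int_\zeta^\infty Z^{(i)}dZ^{(i)}/\Lambda$ by a smooth function of $w_i$ and $\zeta$ alone. For $i\ge1$ this follows by direct integration over $(\zeta,\Lambda_i)$. For $i=0$, use
$$\frac{Z\,dZ}{\Lambda}=\sum_jk_j\Big(\frac1{a_j}+\frac1{Z-a_j}\Big)da_j,$$
and note that $a$ depends only on $(w_0,\Lambda)$ when $\Lambda\le\zeta$.

After integration by parts, the same statement holds with $\frac12\int_\zeta^\infty(Z^{(i)})^2\Lambda^{-2}d\Lambda$. The function $Z^{(i)}$ is continuous and piecewise smooth, hence locally Lipschitz in $w$. Differentiating under the integral shows that $T_i$ is $C^1$, with
$$\partial_jT_i=\int_{\max(\Lambda_i,\Lambda_j)}^\infty\frac{ZZ_m}{\Lambda^2}\,d\Lambda\qquad(j\ne i). \tag{13}$$
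This is symmetric in $i$ and $j$. By Euler's identity, $\partial_iU=T_i+\sum_jw_j\partial_jT_i=T_i$. Thus $U$ is $C^2$.

**Step 3: Prove (a).** All integrals in this step are over $\Lambda>\Lambda_i$. Euler's identity and (13) give
$$-w_i^2\partial_i^2U=w_i\int\frac{(m-w_i)ZZ_m}{\Lambda^2}\,d\Lambda.$$
By (12) and integration by parts,
$$\int\frac{mZZ_m}{\Lambda^2}d\Lambda=\frac{Z(\Lambda_i)^2}{\Lambda_i},\qquad\int\frac{Z-\Lambda Z_\Lambda}{\Lambda^2}d\Lambda=\frac{Z(\Lambda_i)}{\Lambda_i}.$$
Also $w_i(Z(\Lambda_i)-w_i)=k_i\Lambda_i$ and $w_i^2\partial_i^2[WB(w_i/W)]=-W$. Combining these identities yields
$$S_i=\int\left[k_iZ_\Lambda-\frac{w_i^2}{\Lambda^2}\big(Z(1-Z_m)-\Lambda Z_\Lambda\big)\right]d\Lambda. \tag{14}$$
By (12), $m(1-Z_m)=2\Lambda Z_\Lambda-(Z-m)\le\Lambda Z_\Lambda$. Since $m\ge w_i$, we get $1-Z_m\le\Lambda Z_\Lambda/w_i$. The integrand in (14) is therefore at least
$$Z_\Lambda\,\big[k_i-w_i(Z-w_i)/\Lambda\big],$$
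which is nonnegative by (11).

**Step 4: Prove (b) and (c).** For $\Lambda\ge\Lambda_i$, (11) gives
$$\frac Z\Lambda\le\frac{k_iZ}{w_i(Z-w_i)}=k_i\frac{d}{dZ}\phi(w_i/Z).$$
Hence $T_i\le k_i\phi(w_i/W)=k_i\,\partial_i[WB(w_i/W)]$. If $i$ maximizes $w_j(W-w_j)/k_j$, it is clipped first. Then $Z(\Lambda_i)=W$ and equality holds. This proves (b).

Since $Z-a_j\ge w_0$, the $j$th integral in $T_0$ is at most $w_j/w_0$. This gives the first inequality in (c). The second follows from $\log z\le z$.

**Step 5: Prove (d).** With unit weights, (11) is solved by $a_j=\min(w_j,t)$ and $\Lambda=t(Z-t)$, for $0<t\le\max_{j\ge1}w_j$. This gives (3). When $N$ indices are clipped, $Z=m+Nt$ and $\Lambda=t(m+(N-1)t)$. Differentiation gives $1-Z_m=tZ_\Lambda$. Substituting into (14) gives (10). ∎

Now give each edge of the tree a weight $k_e>0$, and put $C_u=\sum_{e\ni u}k_e$. Assume that $2k_e<C_u$ whenever $u$ is a non-candidate and $e\ni u$. Define
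$$V(\nu)=\sum_uU_u(\nu^u)-\sum_ek_eB(p_e),$$
where $U_u$ comes from Lemma 1 with the weights at $u$. For unit weights this is (4).

Root the tree at a node $z$ or at an edge $e$. Write $\Delta_u$ and $S_u$ for the quantities in Lemma 1 belonging to the branch at $u$ that contains this root. Counting edges gives, respectively,
$$V=U_z+\sum_{u\ne z}\Delta_u,\qquad V=k_eB(p_e)+\sum_u\Delta_u. \tag{15}$$

**Lemma 2.** *Root the tree at $e$. Vary $p=p_e$ while fixing the conditional distribution on each side of $e$. Then $0\le p^2(1-p)^2\,d^2\Delta_u/dp^2\le S_u$ for every $u$.*

*Proof:* By symmetry, assume that $u$ is on the side of mass $p$. Its branch toward $e$ has mass $1-\alpha p$ for a constant $\alpha\in(0,1]$. Its other masses have fixed proportions and total $\alpha p$.

If $F(a,b)$ is homogeneous of degree one, then $\frac{d^2}{db^2}F(1-b,b)=F_{aa}/b^2$. Therefore
$$\frac{d^2\Delta_u}{dp^2}=\frac{S_u}{p^2(1-\alpha p)^2}.$$
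The claim follows from Lemma 1(a) and $\alpha\le1$. ∎

A sample from $e$ moves the posterior along exactly this segment. It adds the log-likelihood ratio to $\operatorname{logit}p$, where $p$ is the mass of the side that produces $g_e$. Also, $B(p)$ is the conditional expectation of minus the log-odds of the true side. So the updated mass $p'$ satisfies
$$\mathbb Ep'=p,\qquad\mathbb EB(p')-B(p)=-p\,\mathcal D(g_e\|f_e)-(1-p)\,\mathcal D(f_e\|g_e). \tag{16}$$

**Lemma 3.** *Suppose also that $k_eD_e\le D_0$ for all edges, and that $k_e=1$ on edges incident to candidates. Let $\gamma=c/D_0\le1$, and let $K$ be the largest sum of $C_u$ along a path. If $\kappa\ge K+d^*\log(1/\gamma)$ and $\gamma\kappa\le1/11$, then (5) holds with this $V$.*

*Proof:* **Step 1: Bound $V$ from above.** Let $z$ be a *centroid*, that is, a node whose branches all have mass at most $1/2$. Root the tree at $z$. For $u\ne z$, let $b_u\le1/2$ be the mass of $u$ and its descendants.

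By Lemma 1(b), lowering the mass of the root branch to $b_u$ cannot decrease $\Delta_u$. At that point the $B$ term vanishes, so Lemma 1(c) gives $\Delta_u\le4C_ub_u$. Summing along paths from $z$, and using $U_z\le2C_z$, we obtain
$$V\le U_z+4K(1-\nu_z),\qquad V\le4K. \tag{17}$$

**Step 2: Compare with the posterior error.** Put $t=1/\gamma-10\kappa\ge1$ and $\beta=1+\log t$. Define
$$\Phi(\nu)=V(\nu)+\beta\sum_x\nu_xd_x,\qquad\epsilon=1-\max_x\nu_x.$$
We claim that $\Phi\le\epsilon/\gamma$. We will use $d^*\le K$ and $\beta\le1+\log(1/\gamma)$.

If $\epsilon>1/2$, then (17) gives $\Phi\le2\epsilon(4K+\beta d^*)\le10\kappa\epsilon\le\epsilon/\gamma$.

Otherwise, the most probable candidate $z$ is a centroid. Let $d=d_z$ and $w=\nu^z$, so that $w_0=1-\epsilon$. Lemma 1(c) and $-w_0\log w_0\le\epsilon$ give
$$U_z\le\sum_{j\ge1}\big[(w_0-w_j)\log w_j+2\epsilon\big]\le(1-2\epsilon)\sum_{j\ge1}\log w_j+2d\epsilon.$$
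Since $\log w_j\le tw_j-\beta$, it follows that $U_z\le t\epsilon-d\beta+2d\epsilon(\beta+1)$. Together with (17) and $\sum_x\nu_xd_x\le d+\epsilon d^*$, this gives
$$\Phi\le\epsilon\,(t+4K+3\beta d^*+2d^*)\le\epsilon\,(t+10\kappa)=\epsilon/\gamma.$$

**Step 3: Stop the process.** By (15), Lemma 2, Jensen's inequality and (16), a sample from $e$ lowers $V$ by at most $k_eD_e\le D_0$ in expectation. The linear part of $\Phi$ is a martingale.

We may assume that $\mathbb E\tau<\infty$. Since $\Phi$ is bounded above, optional stopping and the reverse Fatou lemma give
$$\Phi(\pi)\le\mathbb E\Phi(\nu_\tau)+D_0\mathbb E\tau\le\mathcal R(\Gamma)/\gamma.\qquad∎$$

## Appendix B: Proof of Theorem 1

Part (a) is Lemma 3 with $k_e=1$ and $D_0=D$. We prove (b).

**Step 1: Locate the sampled edge.** At every node $u$, the branch containing the sampled edge $e$ is a heaviest branch. To see this, let its mass be $a$, and suppose that another branch has mass $b>a$. Since $u$ is a candidate or has degree at least three, $1-b>a$. The edge leading to that other branch then has more than $a$ on both sides. One side of $e$ has mass at most $a$, contradicting the choice of $e$.

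Next, at every candidate and at all times up to stopping,
$$w_j\ge\gamma\,\mathrm e^{-\eta}w_0\quad\text{for every branch }j. \tag{18}$$
This holds initially. The ratio $w_j/w_0$ changes only when the sampled edge is in branch $j$. That branch is then heaviest, so the ratio exceeds $\gamma$ because BS has not stopped. One sample changes it by a factor of at most $\mathrm e^\eta$.

**Step 2: Bound the drift.** Root the tree at $e$. Consider any posterior on the segment of Lemma 2 whose log-odds are within $\eta$ of the current value. At a node $u$, let $a$ be the mass of the branch toward $e$. If this branch is still heaviest, then $S_u=0$ by (10).

Otherwise call $u$ *reversed*. Choose a heaviest branch $H_u$, of mass $b$. Step 1 gives $a<b\le\mathrm e^\eta a$. Let $\rho_u=1-a-b$ be the remaining mass. For $a<t<b$,
$$Z(t)-t\le a+\rho_u,\qquad Z'(t)\le1+\rho_u/a.$$
Hence (10) gives
$$S_u\le(b-a)\Big(1+\frac{\rho_u}a\Big)\frac{2\rho_u}{a+\rho_u}\le2(\mathrm e^\eta-1)\rho_u.$$

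The sets whose masses are $\rho_u$ are disjoint. Indeed, take distinct reversed nodes $u$ and $v$. If $u\notin H_v$, then $H_v$ is strictly lighter than the branch at $u$ containing $v$, and so strictly lighter than $H_u$. This cannot hold in both directions, so we may assume that $v\in H_u$. Since $H_u$ points away from $e$, the remaining set of $v$ lies in $H_u$. It is therefore disjoint from the remaining set of $u$.

It follows that $\sum_uS_u\le2(\mathrm e^\eta-1)$. By Lemma 2, $V-(3-2\mathrm e^\eta)B(p)$ is concave over the range of the next posterior.

With $\xi=\log(g/f)$, the two divergences are $\mathbb E_f[\xi\mathrm e^\xi-\mathrm e^\xi+1]$ and $\mathbb E_f[\mathrm e^\xi-1-\xi]$. Both integrands vanish at $0$, and the ratio of their derivatives lies in $[\mathrm e^{-\eta},\mathrm e^\eta]$. So both divergences are at least $\mathrm e^{-\eta}D$. By Jensen's inequality and (16), each sample lowers $V$ in expectation by at least
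$$(3-2\mathrm e^\eta)\,\mathrm e^{-\eta}D\ge(1-3\eta)D. \tag{19}$$

**Step 3: Bound the potential from below.** Now put $\beta=1+\eta+\log(1/\gamma)$ and $\Phi(\nu)=V(\nu)+\beta\sum_x\nu_xd_x$. Dropping the integrals in (3) and using (18) gives, at a node of degree $d$,
$$U(w)+\beta w_0d\ge\sum_{j\ge1}w_j\,\phi\big(w_j/Z(w_j)\big). \tag{20}$$
If no branch exceeds half the total mass, then $Z(w_j)\ge2w_j$ and the right side is nonnegative.

Suppose that the root branch at $u$ is heaviest. Replace its mass by the sum of all the other masses at $u$. It stays heaviest, so $\Delta_u$ is unchanged by Lemma 1(b). Condition (18) is preserved, and the $B$ term becomes zero. Thus (20) gives $\Delta_u+\beta\nu_ud_u\ge0$. Rooting at a centroid now shows that $\Phi\ge0$ throughout the search.

At stopping, root the tree at the declared node $x$, and let $w=\nu^x$. The root branch at every other node is heaviest. Using (20), $Z(w_j)\ge w_0+w_j$ and $w_0/w_j\ge1/\gamma\ge3$, we get
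$$\Phi\ge\sum_{j\ge1}\Big[w_j\log\frac{w_0}{w_j}+w_0-w_j\Big]\ge d_xw_0\ge\frac{1-\nu_x}{\gamma}.$$

**Step 4: Bound the risk.** By (19) and $\Phi\ge0$, we have $\mathbb E\tau<\infty$. Optional stopping and Fatou's lemma give
$$\mathbb P(\text{error})/\gamma+(1-3\eta)D\,\mathbb E\tau\le\Phi(\pi).$$
This implies (6). ∎

## Appendix C: Proof of Theorem 2

**Step 1: Prove the lower bound.** Fix the means at $\pm\mu_l/2$ and take the uniform prior. Give the edge above a level-$l$ node the weight
$$k_0=1,\qquad k_l=\frac{2^ls_l(1-2^ls_l)}{\lambda(s_l)}\quad(1\le l<L).$$
Then $k_l\le1/r_l$, with equality at retained levels, and
$$2^ls(1-2^ls)=k_l\lambda(s)\qquad\text{for }s_{l+1}\le s\le s_l. \tag{21}$$

At a node of level $1\le l<L$, consider the branch masses $(1-2^ls,\ 2^{l-1}s,\ 2^{l-1}s)$. At $s=s_l$, (21) shows that the three values $w_j(1-w_j)/k_j$ are equal. Three positive masses with sum one satisfy
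$$w_2(1-w_2)+w_3(1-w_3)-w_1(1-w_1)=2w_2w_3>0.$$
So the weights satisfy $2k_e<C_u$.

For $s\le s_l$, the parent branch maximizes $w_j(1-w_j)/k_j$. By Lemma 1(b) and homogeneity, $\Delta_u/(2^ls)$ is constant on $[1/M,s_l]$. Evaluating it at $s_l$, again by Lemma 1(b), gives
$$k_{l-1}\phi(2^{l-1}s_l)-k_l\phi(2^ls_l).$$
The uniform prior corresponds to $s=1/M$, and level $l$ has $M/2^l$ nodes. Root (15) at the merged top edge. Since $B(1/2)=\phi(1/2)=0$, the formula for $\phi'$ and (21) give
$$V(\pi)=\sum_{l=1}^{L-1}\big[k_{l-1}\phi(2^{l-1}s_l)-k_l\phi(2^ls_l)\big]=J.$$
With equal gaps, $k_l=1$ and $2^ls_l=2/3$ for $1\le l<L$. Each summand is then $\phi(1/3)-\phi(2/3)=3/2+2\log2$.

The function $s/\lambda(s)$ is nondecreasing, and $s_{l+1}\le2^{-l-1}$. So for $1\le l<L$,
$$k_l\le\frac{2^ls_{l+1}}{\lambda(s_{l+1})}\le\int_{2^{-l-1}}^{2^{-l}}\frac{ds}{s\lambda(s)}.$$
A path has at most two nodes per level, so $K\le6\sum_lk_l\le6(J+1)$. Lemma 3 now proves (a).

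**Step 2: Construct a function on the segments.** Fix the target, and let $o$ be the upper end of its segment. On each segment put $P=p$ if its node is anomalous, and $P=1-p$ otherwise. The coordinate $y=\log((1-P)/P)$ increases away from $o$. Define a continuous function $h$ by
$$h(o)=0,\qquad\frac{dh}{dy}=k_l(1+\mathrm e^y)=\frac{k_l}P.$$
By (21), its value at the root junction is
$$h(\mathrm{root})=J-\phi(1-\gamma)\le J+1+\log(1/\gamma). \tag{22}$$
Every leaf's segment contains $[1/2,1-\gamma]$. So at the upper end of a wrong leaf's segment,
$$h\ge\phi(\gamma)-\phi(1-\gamma)=\frac1\gamma+2\log\frac{1-\gamma}\gamma-\frac1{1-\gamma}\ge\frac1\gamma. \tag{23}$$

The outgoing slopes of $h$ sum to zero at every junction. To check this, assign $q_i=p$ to each descending segment and $q_i=1-p$ to the ascending one, if present. Then $\sum_iq_i=1$. By (21), $q_i(1-q_i)=k_i\lambda$ with a common $\lambda$, where $k_i$ is the segment's weight. The segment leading toward $o$ has slope $-k_i/q_i=-(1-q_i)/\lambda$. Every other segment has slope $k_j/(1-q_j)=q_j/\lambda$. These slopes sum to zero.

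**Step 3: Absorb the restarts.** In what follows, $A$ denotes constants that depend only on three things: the range of the $r_l$, a bound on $|y|$ at junctions, and a lower bound on segment lengths. All three can be chosen independently of $\gamma\le1/4$. With equal gaps they are universal, since $|y|\le\log2$ at junctions and every segment has length at least $\log2$.

On a segment of length $H$, with position $z\in[0,H]$, put $\psi=-z(H-z)/H$. Let $\tilde h=h+\rho\psi$, where $0<\rho<\min_lk_l$ and the minimum is over retained levels. Then $\tilde h$ increases away from $o$ and agrees with $h$ at all segment ends.

At a junction $u$, the mean of $\tilde h$ over the restart points is at most $h(u)-\rho\varepsilon+A\varepsilon^2$. Choose $\varepsilon$ smaller than every segment length, and small enough that this mean is at most $h(u)-\sigma$, where $\sigma=\rho\varepsilon/2$.

Track the value of $\tilde h$ after each sample and any restart that follows it. Assign the value $-\sigma$ to a correct declaration. Assign to a wrong declaration the value of $h$ at the end reached.

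**Step 4: Bound the drift for all means.** Extend $h$ from the current segment to $\mathbb R$ by its formula $k_l(y+\mathrm e^y)+\text{const}$. Extend $\psi$ linearly, with matching slopes. The resulting extension $\bar h$ of $\tilde h$ is increasing.

Let $y_0$ be the end of the segment nearer $o$. If the sample moves $y$ to $y+\xi$, the tracked value, averaged over any restart, is at most
$$G(y+\xi)=\max\{\bar h(y+\xi),\ \bar h(y_0)-\sigma\}.$$
The increment $\xi$ is Gaussian, with variance $2D_l$ and mean at most $-D_l$. Since $G$ is nondecreasing, it suffices to consider mean $-D_l$. In that case $\mathbb E\mathrm e^\xi=1$, and three terms contribute to the drift:

- The extension of $h$ changes by exactly $-k_lD_l=-D_0$ on average.
- Since $|\psi'|\le1$ and $0\le\psi''\le2/H$, the perturbation adds at most $A\rho D_0$ when $\mu_l\le1$.
- The slope of $\bar h$ below $y_0$ is at most $A$. Hence $(G-\bar h)(y+\xi)\le A|\xi|\,\mathbf 1\{A|\xi|>\sigma\}$. The expectation of this bound is $o(\mu_l^2)$, so it is at most $\rho D_0$ once $\mu^*$ is small enough.

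Each sample therefore lowers the tracked value by at least $(1-A\rho)D_0$ in expectation, for every admissible choice of means.

**Step 5: Bound the risk.** Choose $\rho$ so small that $1-A\rho\ge1/(1+\delta)$. The tracked value is always at least $-\sigma$, and its initial mean is at most $h(\mathrm{root})-\sigma$. Hence $\mathbb E\tau<\infty$. By (23) and optional stopping,
$$\mathbb P(\text{error})/\gamma+(1-A\rho)D_0\,\mathbb E\tau\le h(\mathrm{root}).$$
Together with (22), this proves (b). ∎
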